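# ENTROPIC APPROXIMATION OF SECOND ORDER DOMINANCE CONSTRAINTS WITH A MOVING BENCHMARK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order dominance is transitive, so a solution of a dominance constrained program can safely serve as the next benchmark. We ask what remains of this property under the entropic approximation of Liu, Sun and Xu with parameter $\gamma$. If the benchmark lies in an interval of length $D$, the error of a single comparison is at most $\gamma^{-1}\log(1+\gamma D/4)$, and this bound is sharp. Repeated comparisons behave very differently. For every finite $\gamma$, an integrable distribution can be reached from a different one by benchmark updates if and only if it has strictly larger Gini welfare. For a reachable target that does not dominate the starting point, the least number of updates is asymptotic to $\gamma R$, where $R$ is the Aumann–Serrano riskiness of the gap between the two Lorenz curves. The remainder is $O(\gamma^{1/3})$ for bounded distributions, and this order is exact for finitely supported ones. We also solve the reachability problem for $N$ equally likely scenarios. Finally, in convex programs with Lipschitz outcomes and uniformly bounded densities, repeated solution accumulates only at points that are weakly efficient for cost and Gini welfare.

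*2020 Mathematics Subject Classification.* Primary: 90C15, 60E15; Secondary: 90C31, 91B06.

*Key words and phrases.* Second order dominance, entropic approximation, transitive closure, Gini welfare, index of riskiness, sample average approximation.

## 1. Introduction

For an integrable random variable $Z$, let $F_2(Z,t):=\mathbb E[(t-Z)_+]$. An outcome $G$ dominates a benchmark $Y$ in the second order, written $G\succeq_2Y$, if
$$h(t):=F_2(G,t)-F_2(Y,t)\le0\qquad\forall t\in\mathbb R .$$
Dentcheva and Ruszczyński [5] introduced programs of the form
$$\min_{x\in X}\ \mathbb E[f(x,\xi)]\qquad\text{s.t.}\quad G(x,\xi)\succeq_2Y. \tag{1}$$
Liu, Sun and Xu [10] showed that it suffices to test thresholds $t$ in the support of $Y$. They then drew $t$ from the distribution of $Y$ and replaced the semi-infinite constraint by the single inequality
$$e_\gamma(G,Y):=\frac1\gamma\log\mathbb E\big[e^{\gamma h(Y)}\big]\le0,\qquad\gamma>0. \tag{2}$$
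We write $G\succeq^\gamma Y$ when (2) holds. This relation depends only on the two distributions. It is implied by $G\succeq_2Y$ and becomes more restrictive as $\gamma$ grows.

The benchmark is fixed in [10]. In other settings it moves: a portfolio is compared with the one it replaces, or an algorithm compares each iterate with the previous one, as in Cen et al. [3]. Exact dominance is transitive, so such updates never lose the original guarantee. In (2), however, the benchmark also supplies the measure by which violations are weighed. This suggests the question studied here: *which distributions can be reached by repeated use of (2), and how many updates does it take?*

A *$\gamma$-chain of length $n$ from $Y$ to $G$* is a sequence of integrable distributions $Y=Z_0,Z_1,\dots,Z_n=G$ with $Z_{k+1}\succeq^\gamma Z_k$ for all $k$. Let $n_\gamma$ be the least length of such a chain. The answer involves the *Gini welfare*
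$$W(Z):=\mathbb E[\min(Z,Z')]=\mathbb E[Z]-\tfrac12\mathbb E|Z-Z'|,$$
where $Z'$ is an independent copy of $Z$. This is the criterion of Yitzhaki's mean–Gini model [16]. Our results are as follows.

(a) One comparison is uniformly accurate. If $Y$ lies in an interval of length $D$, then $\sup h-e_\gamma\le\gamma^{-1}\log(1+\gamma D/4)$, and equality can occur (Theorem 2.2).

(b) For distinct distributions and any finite $\gamma$, a chain from $Y$ to $G$ exists if and only if $W(G)>W(Y)$. If it exists and $G\not\succeq_2Y$, then $n_\gamma\ge\gamma R$ and $n_\gamma/\gamma\to R$ for an explicit index of riskiness $R$ (Theorem 3.1). Thus increasing $\gamma$ slows the drift of the benchmark but does not change where it can go.

(c) In the latter case, and for bounded $G$ and $Y$, the remainder $n_\gamma-\gamma R$ is $O(\gamma^{1/3})$. It is $O(1)$ if both have bounded densities, and of exact order $\gamma^{1/3}$ if both take finitely many values (Theorem 3.3).

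(d) The intermediate benchmarks in (b) and (c) are unrestricted. Theorem 3.4 treats those produced by solving a convex program repeatedly, and Theorem 4.1 treats those with $N$ equally likely scenarios.

Earlier error bounds for entropic smoothing need information on the reference measure. The bound of Liu and Xu [11], used in [10], assumes a tail condition. The bound of order $\gamma^{-1}\log\gamma$ in Le [9] uses a lower bound on the mass of small balls. The elementary bound $\gamma^{-1}\log N$ for $N$ equally weighted thresholds grows with $N$. Result (a) needs none of this. We also use no Slater condition. The one assumed in [10] cannot hold when the index set contains the least value $a$ of $Y$, because $h(a)\ge0$.

To our knowledge, chains of entropic constraints have not been studied, but several ingredients are known. The duality between $F_2$ and the Lorenz curve is due to Ogryczak and Ruszczyński [14]. Formula (6) below is a form of the energy distance identity [15], and the necessity part of (b) follows from it quickly. In the limit $\gamma\downarrow0$, constraint (2) compares expected losses relative to a stochastic reference point, as in Kőszegi and Rabin [8]. Their model also excludes switching back and forth between two reference lotteries, and its link with preferences of Gini type is studied in [12]. Our chains perturb McCann's displacement interpolation [13], and measuring their length by an exponential integral is analogous to the Orlicz metrics of Darvas [4].

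Section 2 rewrites (2) in terms of quantiles and proves (a). Section 3 analyses the moving benchmark, Section 4 treats the sample average version, and Section 5 gives two examples.

We use the following notation. The distribution function of $Z$ is $F_Z$, its left-continuous quantile function is $Q_Z$, and its absolute Lorenz curve is $L_Z(p):=\int_0^pQ_Z(u)\,du$. Then $W(Z)=2\int_0^1L_Z(p)\,dp$. For a pair $(G,Y)$ we put
$$\ell:=L_Y-L_G,\qquad d_1(G,Y):=\int_0^1|Q_G-Q_Y|\,dp .$$
Both $|h|$ and $|\ell|$ are bounded by $d_1(G,Y)$. Integrals in $p$ are over $(0,1)$ unless stated otherwise, and $U$ is uniform on $(0,1)$. For a bounded random variable $V$ with $\mathbb E[V]>0$ and $\mathrm{Prob}\{V<0\}>0$, the *riskiness* of Aumann and Serrano [2] is the unique $R>0$ with $\mathbb E[e^{-V/R}]=1$.

## 2. Reformulation

We first replace the measure in (2), which moves with the benchmark, by Lebesgue measure on $(0,1)$. Since $F_2(Z,t)=\int_0^1(t-Q_Z(u))_+du$, for $t\in\mathbb R$ and $p\in[0,1]$ we have
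$$B_Z(t,p):=F_2(Z,t)+L_Z(p)-pt=\int_0^p(Q_Z(u)-t)_+du+\int_p^1(t-Q_Z(u))_+du .$$
Hence $B_Z\ge0$, with equality if $t=Q_Z(p)$ or $p=F_Z(t)$. The function $B_Z(\cdot,p)$ is Lipschitz, with derivative $F_Z-p$ almost everywhere. Moreover,
$$h(t)-\ell(p)=B_G(t,p)-B_Y(t,p). \tag{3}$$
Taking $p=F_G(t)$, and then $t=Q_Y(p)$, gives the known equality $\sup h=\max\ell$. In particular, $G\succeq_2Y$ if and only if $\ell\le0$.

**Lemma 2.1.** *Let $G$ and $Y$ be integrable and put $b(p):=B_G(Q_Y(p),p)$. Then $h(Q_Y(p))=\ell(p)+b(p)$, so that*
$$e^{\gamma e_\gamma(G,Y)}=\int e^{\gamma(\ell+b)}\,dp. \tag{4}$$
*Furthermore:*

(i) $0\le b\le2d_1(G,Y)$;

(ii) *if $Q_G(p)-wp$ is nondecreasing for some $w>0$, then $b\le(Q_G-Q_Y)^2/(2w)$;*

(iii) *the following identities hold:*
$$\int b\,dp=\frac12\int_{\mathbb R}(F_G-F_Y)^2dt, \tag{5}$$
$$\mathbb E[h(Y)]=\frac12\Big(W(Y)-W(G)+\int_{\mathbb R}(F_G-F_Y)^2dt\Big). \tag{6}$$

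**Proof.** The first assertion is (3) with $t=Q_Y(p)$. It gives (4) because $Q_Y(U)$ has the distribution of $Y$. It also gives (i), by the bounds on $|h|$ and $|\ell|$. Next,
$$b(p)=\int_{Q_G(p)}^{Q_Y(p)}(F_G(t)-p)\,dt .$$
Under the condition in (ii), $F_G$ is Lipschitz with modulus $1/w$ and $F_G(Q_G(p))=p$, which proves (ii).

Up to a null set, $t$ lies between $Q_G(p)$ and $Q_Y(p)$ exactly when $p$ lies between $F_G(t)$ and $F_Y(t)$. Integrating $|F_G(t)-p|$ over this region, first in $p$, gives (5). Adding $\int\ell\,dp=\frac12(W(Y)-W(G))$ gives (6). □

The benchmark may put very little mass near a maximizer of $h$. However, $h$ can fall away from its maximum only through the curvature of $F_2(Y,\cdot)$, and that curvature is the distribution of $Y$. This yields a distribution-free error bound.

**Theorem 2.2.** *Let $G$ be integrable and let $Y$ take values in an interval of length $D>0$. Then*
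$$\sup_{t\in\mathbb R}h(t)-e_\gamma(G,Y)\le\Delta:=\frac1\gamma\log\Big(1+\frac{\gamma D}4\Big). \tag{7}$$
*For each $\gamma$ and $D$, equality holds for some pair $(G,Y)$. The supremum of $\sup h$ over all such pairs with $G\succeq^\gamma Y$ is also $\Delta$.*

**Proof.** Translate the interval to $[0,D]$. Fix $t_0\in\mathbb R$ and let $p=F_G(t_0)$. By (3), $h(t_0)\le\ell(p)$ and $h(t)\ge\ell(p)-B_Y(t,p)$ for all $t$. With $\omega(t):=e^{-\gamma B_Y(t,p)/2}$, this gives
$$\mathbb E[e^{\gamma h(Y)}]\ge e^{\gamma h(t_0)}\,\mathbb E[\omega(Y)^2].$$
The function $\omega$ is Lipschitz, and $\omega'=-\frac\gamma2(F_Y-p)\omega$ almost everywhere. Integration by parts against $F_Y-p$ yields
$$\mathbb E[\omega(Y)^2]=p\,\omega(0)^2+(1-p)\,\omega(D)^2+\frac4\gamma\int_0^D\omega'(t)^2dt. \tag{8}$$
Let $m=\min\{\omega(0),\omega(D)\}$. The function $\omega$ equals $1$ somewhere in $[0,D]$: at $Q_Y(p)$ if $0<p<1$, and at an endpoint otherwise. Two applications of the Cauchy–Schwarz inequality give
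$$\mathbb E[\omega(Y)^2]\ge m^2+\frac{4(1-m)^2}{\gamma D}\ge\frac1{1+\gamma D/4}.$$
As $t_0$ is arbitrary, (7) follows.

For sharpness, take $Y\in[0,D]$ with $F_Y(t)=2/(4+\gamma(D-t))$ for $0\le t<D$. For $p=0$ we get $\omega(t)=1-\gamma t/(4+\gamma D)$ on $[0,D]$, and (8) shows that $\mathbb E[e^{-\gamma F_2(Y,Y)}]=e^{-\gamma\Delta}$. Here $F_2(Y,Y)$ means the function $F_2(Y,\cdot)$ evaluated at $Y$. The constant outcome $G=D$ then has $\sup h=0$ and $e_\gamma=-\Delta$.

Finally, let $0<M<\Delta$. Let $G$ equal $-M/\epsilon$ with probability $\epsilon$ and $D$ otherwise. On $[0,D]$ we have $h(t)=M+\epsilon t-F_2(Y,t)$. Thus $h(0)=M$, while $e_\gamma\le M+\epsilon D-\Delta\le0$ for small $\epsilon$. □

Dentcheva and Yi [6, Theorem 6] show that $\max(0,\sup h)$ is the $d_1$-distance from $G$ to the set of distributions dominating $Y$. Every outcome satisfying (2) is therefore within $\Delta$ of that set. Theorem 2.2 also applies to empirical distributions. For a bounded benchmark, it gives a value of $\gamma$ at which the stopping test of [10, Algorithm 1] is met for every sample of every size.

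## 3. Stability analysis

We now let the benchmark move. Along a chain, $F_k,Q_k,L_k$ refer to $Z_k$, and $h_k,\ell_k,b_k$ refer to the pair $(G,Y)=(Z_{k+1},Z_k)$. Note that $\sum_k\ell_k=\ell$.

### 3.1. Reachable benchmarks

Suppose that
$$G\not\succeq_2Y\quad\text{and}\quad W(G)>W(Y). \tag{9}$$
Then the continuous function $\ell$ is positive somewhere and has negative integral. The function
$$\Lambda(s):=\log\int e^{s\ell}dp$$
satisfies $\Lambda(0)=0$, $\Lambda'(0)<0$, $\Lambda''>0$ and $\Lambda(s)\to\infty$ as $s\to\infty$. It therefore has a unique positive zero $\theta$. The number $R:=1/\theta$ is the riskiness of the Lorenz gap $L_G(U)-L_Y(U)$.

**Theorem 3.1.** *Let $G$ and $Y$ be integrable with different distributions.*

(i) *For every $\gamma\in(0,\infty)$, a $\gamma$-chain from $Y$ to $G$ exists if and only if $W(G)>W(Y)$.*

(ii) *Under (9), $n_\gamma\ge\gamma R$ for all $\gamma$, and $\lim_{\gamma\to\infty}n_\gamma/\gamma=R$.*

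**Proof.** Consider a $\gamma$-chain of length $n$. Jensen's inequality gives $\mathbb E[h_k(Z_k)]\le0$, so by (6)
$$W(Z_{k+1})-W(Z_k)\ge\int_{\mathbb R}(F_{k+1}-F_k)^2dt. \tag{10}$$
At least one step changes the distribution. Hence $W(G)>W(Y)$.

Since $b_k\ge0$, (4) gives $\int e^{\gamma\ell_k}dp\le1$. By convexity of the exponential,
$$\int e^{\gamma\ell/n}dp\le\frac1n\sum_{k=0}^{n-1}\int e^{\gamma\ell_k}dp\le1 .$$
Under (9) this means $\gamma/n\le\theta$, that is, $n\ge\gamma R$.

It remains to construct chains. If $G\succeq_2Y$, one step suffices, so assume (9). Fix $s\in(0,\theta)$ and choose $\epsilon>0$ with $\Lambda(s)+s\epsilon<0$. For $k=0,\dots,n$, define $Z_k$ by
$$Q_k(p)=\Big(1-\frac kn\Big)\big(Q_Y(p)+\epsilon p\big)+\frac kn\big(Q_G(p)-\epsilon(1-p)\big).$$
Since $Q_0\ge Q_Y$ and $Q_n\le Q_G$, we have $Z_0\succeq_2Y$ and $G\succeq_2Z_n$.

With $v:=Q_G-Q_Y-\epsilon$, we have $Q_{k+1}-Q_k=v/n$ and $\ell_k=(\ell+\epsilon p)/n$. Each $Q_k(p)-\epsilon p$ is nondecreasing. Lemma 2.1(i) and (ii) therefore give
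$$nb_k\le\beta_n:=\min\Big\{2\int|v|\,dp,\ \frac{v^2}{2\epsilon n}\Big\}.$$
The functions $\beta_n$ do not depend on $k$, are uniformly bounded, and tend to zero pointwise. By dominated convergence,
$$\max_k\int e^{ns(\ell_k+b_k)}dp\le\int e^{s(\ell+\epsilon+\beta_n)}dp\ \longrightarrow\ e^{\Lambda(s)+s\epsilon}<1 .$$
So there is $n_0$ such that, for $n\ge n_0$, the sequence $Y,Z_0,\dots,Z_n,G$ is an $ns$-chain. It is then a $\gamma$-chain for every $\gamma\le ns$. Hence
$$n_\gamma\le\max\{n_0,\lceil\gamma/s\rceil\}+2 .$$
This completes (i), and letting $s\uparrow\theta$ completes (ii). □

Exact dominance respects every risk-averse certainty equivalent. Its entropic approximation respects exactly one.

**Corollary 3.2.** *Fix $\gamma\in(0,\infty)$. Let $\mathcal V$ be a real function on integrable distributions with $\mathcal V(c)=c$ for every constant $c$. Then $G\succeq^\gamma Y$ always implies $\mathcal V(G)\ge\mathcal V(Y)$ if and only if $\mathcal V=W$.*

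**Proof.** The function $W$ has this property by (10). Conversely, if $c<W(Z)<c'$, Theorem 3.1 gives chains from $c$ to $Z$ and from $Z$ to $c'$. Thus $c\le\mathcal V(Z)\le c'$. □

The choice of risk measure in (2) matters here. Suppose one requires instead that $\mathrm{CVaR}_\alpha(h(Y))\le0$, in the spirit of [1], where $\mathrm{CVaR}_\alpha$ is the mean of the largest $1-\alpha$ fraction of values. Lemma 2.1, monotonicity and subadditivity then give $\mathrm{CVaR}_\alpha(\ell(U))\le0$ for the endpoints of a chain of any length. This guarantee does not weaken with the number of updates.

### 3.2. The number of updates

The remainder $n_\gamma-\gamma R$ depends on the presence of atoms. Moving an atom makes $b_k$ large, and spreading it out first also costs steps. The exponent $1/3$ comes from balancing these two costs.

**Theorem 3.3.** *Let $G$ and $Y$ be integrable and satisfy (9). The following statements hold for all $\gamma\ge1$, with positive constants $c,C$ depending only on $G$ and $Y$.*

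(i) *If $Q_G-Q_Y$ is bounded and both distributions have bounded densities, then $n_\gamma\le\gamma R+C$.*

(ii) *If $Q_G-Q_Y$ is bounded, then $n_\gamma\le\gamma R+C\gamma^{1/3}$.*

(iii) *If $Q_G$ and $Q_Y$ are constant and unequal on some open interval, then $n_\gamma\ge\gamma R+c\gamma^{1/3}$.*

*In particular, $n_\gamma-\gamma R$ has exact order $\gamma^{1/3}$ when $G$ and $Y$ take finitely many values.*

**Proof.** Let $\nu(dp):=e^{\theta\ell}dp$. This is a probability measure whose density is bounded above and away from zero. Put $\kappa:=\int\ell\,d\nu=\Lambda'(\theta)>0$. In parts (i) and (ii), let $V:=\sup|Q_G-Q_Y|$.

*Part (i).* Let $\rho$ bound both densities, and take $Q_k=Q_Y+\frac kn(Q_G-Q_Y)$. Then $Q_k(p)-p/\rho$ is nondecreasing, so $\ell_k=\ell/n$ and $b_k\le\rho V^2/(2n^2)$.

Since $\Lambda''>0$ on $[0,\theta]$, there is $c_0>0$ with $\Lambda(s)\le-c_0s(\theta-s)$ on this interval. For $n\ge\gamma R$, (4) gives
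$$n\,e_\gamma(Z_{k+1},Z_k)\le-c_0\Big(\theta-\frac\gamma n\Big)+\frac{\rho V^2}{2n}.$$
The right side is nonpositive once $n\ge\gamma R+R\rho V^2/(2c_0)$.

*Part (ii).* Choose $m\in(0,1/2)$ so that $g(p):=p^2/2-mp$ satisfies $\int g\,d\nu=0$. The smooth function
$$\Phi(\sigma,\delta):=\log\int e^{\sigma\ell-\delta g}dp$$
vanishes at $(\theta,0)$ and has gradient $(\kappa,0)$ there. Hence there are $C_0>0$ and $r\in(0,\theta)$ such that
$$\Phi(\sigma,\delta)\le-\frac\kappa2(\theta-\sigma)+C_0\delta^2\qquad\text{for }\theta-r\le\sigma\le\theta,\ |\delta|\le r. \tag{11}$$
Set $A:=\frac2\kappa\big(C_0+1+\frac12(V\theta+2)^2\big)$. Fix $K\ge1$ with $AK^{-2/3}\le r$ and $K^{-1/3}\le r$. For $n\ge2$ define
$$w_k:=(K+\min\{k,n-k\})^{2/3},\qquad\delta_k:=w_{k+1}-w_k,\qquad\sigma_k:=\theta-\frac A{w_{k+1}}.$$
The mean value theorem gives $\delta_k^2\le1/w_{k+1}$, so (11) applies to each $(\sigma_k,\delta_k)$. Also $\sum_{k<n}1/w_{k+1}\le6n^{1/3}$, and therefore
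$$\gamma_n:=\sum_{k<n}\sigma_k\ge n\theta-6An^{1/3}. \tag{12}$$

Put $s_k:=\gamma_n^{-1}\sum_{i<k}\sigma_i$, and define $Z_0,\dots,Z_n$ by
$$Q_k(p)=(1-s_k)Q_Y(p)+s_kQ_G(p)+\frac{w_k(p-m)+w_0(1-2s_k)}{\gamma_n}.$$
Since $s_0=0$, $s_n=1$ and $w_n=w_0$, we have $Q_0\ge Q_Y$ and $Q_n\le Q_G$. For large $n$, (12) implies $2w_0\theta/\gamma_n\le1/w_{k+1}\le1$ for all $k$. Consequently
$$\gamma_n\ell_k=\sigma_k\ell-\delta_kg+\frac{2w_0\sigma_k}{\gamma_n}\,p\le\sigma_k\ell-\delta_kg+\frac1{w_{k+1}},\qquad\gamma_n|Q_{k+1}-Q_k|\le V\theta+2 .$$
Lemma 2.1(ii), with $w=w_{k+1}/\gamma_n$, gives $\gamma_nb_k\le(V\theta+2)^2/(2w_{k+1})$. Combining these bounds with (11),
$$\log\int e^{\gamma_n(\ell_k+b_k)}dp\le\frac{-\kappa A/2+C_0+1+(V\theta+2)^2/2}{w_{k+1}}=0 .$$
Thus $Y,Z_0,\dots,Z_n,G$ is a $\gamma_n$-chain of length $n+2$.

By (12), if $C$ is large enough, the choice $n=\lceil\gamma R+C\gamma^{1/3}\rceil$ gives $\gamma_n\ge\gamma$ for all large $\gamma$. Since $n_\gamma$ is finite and nondecreasing in $\gamma$, enlarging $C$ covers all $\gamma\ge1$.

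*Part (iii).* Here $C$ may change from line to line. Take a chain of length $n=n_\gamma$ and put $q:=n-\gamma R$. Theorem 3.1 gives $0\le q\le n\le C\gamma$.

Let $u_k:=\gamma(\ell_k+b_k)-\theta\ell$ and $\psi(u):=e^u-1-u\ge0$. By (4), $\int e^{u_k}d\nu\le1$, so $\int\psi(u_k)\,d\nu\le-\int u_k\,d\nu$. Summing over $k$ and using $n\theta-\gamma=\theta q$, we obtain
$$\sum_k\int\big(\psi(u_k)+\gamma b_k\big)\,d\nu\le\theta\kappa q. \tag{13}$$
Let $r_k:=\gamma\ell_k-\theta\ell=u_k-\gamma b_k$. The elementary inequality $|u|\le\sqrt{2\psi(u)}+\psi(u)$, together with (13) and Cauchy–Schwarz, yields
$$\sum_k\int|r_k|\,dp\le C(\sqrt{nq}+q)\le C\sqrt{\gamma q}. \tag{14}$$

We next show that the atom stays concentrated along the chain. Let $J$ be the interval in the hypothesis and $J'$ its middle third. Let $\chi=\chi_+-\chi_-$, where $\chi_+$ and $\chi_-$ are smooth probability densities compactly supported in the right and left open thirds of $J$. By monotonicity, the oscillation of $Q_k$ on $J'$ is at most
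$$\int Q_k\chi\,dp=-\int L_k\chi'\,dp .$$
Now $L_k=L_Y-\gamma^{-1}\big(k\theta\ell+\sum_{i<k}r_i\big)$. The functions $L_Y$ and $\ell$ are affine on $J$, so their integrals against $\chi'$ vanish. By (14), the oscillation of every $Q_k$ on $J'$ is at most $\zeta:=C\sqrt{q/\gamma}$.

Let $a_k:=\int_{J'}|Q_{k+1}-Q_k|\,dp$. This is the area of the set of points $(p,t)$ with $p\in J'$ and $t$ between $Q_k(p)$ and $Q_{k+1}(p)$. The section of this set at level $t$ has length at most $|F_{k+1}(t)-F_k(t)|$. Its projection on the $t$-axis lies in an interval of length
$$2\zeta+\inf_{J'}|Q_{k+1}-Q_k|\le2\zeta+\frac{a_k}{|J'|}.$$
By Cauchy–Schwarz and (5),
$$a_k^2\le2\Big(2\zeta+\frac{a_k}{|J'|}\Big)\int b_k\,dp .$$
Put $S:=\sum_ka_k$. Another application of Cauchy–Schwarz, with (13), gives
$$S^2\le2\Big(2n\zeta+\frac S{|J'|}\Big)\sum_k\int b_k\,dp\le C\big(\sqrt{\gamma q}+S\big)\frac q\gamma .$$
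But $S\ge\int_{J'}|Q_G-Q_Y|\,dp$, which is a positive constant. Dividing by $S^2$ gives $\gamma\le C(\sqrt{\gamma q}+1)q$. For $\gamma\ge1$ this forces $q\ge c\gamma^{1/3}$. □

### 3.3. Optimal solutions

The chains above were designed to reach a given target. We now show that the drift towards the Gini criterion also occurs when the updates come from an optimization problem. Write $\bar f(x):=\mathbb E[f(x,\xi)]$ and $W(x):=W(G(x,\xi))$. Starting from $x^0\in X$, let
$$x^{k+1}\in\arg\min\big\{\bar f(x):x\in X,\ G(x,\xi)\succeq^\gamma G(x^k,\xi)\big\}. \tag{15}$$
With $\succeq_2$ in place of $\succeq^\gamma$, transitivity would make $x^1$ optimal in every later round.

**Theorem 3.4.** *Assume:*

(a) *$X$ is convex and compact, and $\bar f$ is convex and continuous;*

(b) *$G(x,\xi)$ is integrable, and $G(\cdot,\xi)$ is concave and Lipschitz with a modulus $M$ independent of $\xi$, with $d:=M\operatorname{diam}X>0$;*

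(c) *there are $\rho,\eta\ge0$ such that $\mathrm{Prob}\{t<G(x,\xi)\le t+r\}\le\rho r+\eta$ for all $x\in X$, $t\in\mathbb R$ and $r>0$.*

*Let $A:=d+(\gamma+\rho)d^2$. Then for all $k\ge0$ and $z\in X$,*
$$\big(\bar f(x^k)-\bar f(z)\big)_+\,\big(W(z)-W(x^k)-\eta d\big)_+\le\frac{A\,\big(\bar f(x^0)-\min_X\bar f\big)}{k+1}. \tag{16}$$
*If $\eta=0$, every accumulation point $x^*$ of (15) is weakly efficient: no $z\in X$ has both $\bar f(z)<\bar f(x^*)$ and $W(z)>W(x^*)$.*

**Proof.** The feasible set in (15) is closed and contains $x^k$. So the iteration is well defined and $\bar f(x^k)$ is nonincreasing. By (10), $W(x^k)$ is nondecreasing. By (b), the function $W(x)=\mathbb E[\min\{G(x,\xi),G(x,\xi')\}]$, with $\xi'$ an independent copy of $\xi$, is concave and Lipschitz with modulus $M$.

Fix $z$, and put
$$\alpha_i:=\bar f(x^i)-\bar f(z),\qquad\beta_i:=W(z)-W(x^i)-\eta d .$$
Both sequences are nonincreasing, and we may assume $\alpha_k,\beta_k>0$. For $i\le k$, let $\tau:=\beta_i/A$, which lies in $(0,1]$ because $\beta_i\le d$. Let $y:=x^i+\tau(z-x^i)$.

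We compare the outcome $G(y,\xi)$ with the benchmark $G(x^i,\xi)$. They differ by at most $\tau d$, so $|h|\le d_1\le\tau d$. By (c), their distribution functions differ by at most $\rho\tau d+\eta$. The $L^1$ distance between the distribution functions is $d_1$. Hence (6) and the concavity of $W$ give
$$\mathbb E\big[h(G(x^i,\xi))\big]\le\tfrac12\big(-\tau(\beta_i+\eta d)+\tau d(\rho\tau d+\eta)\big)=\tfrac\tau2\big(-\beta_i+\rho\tau d^2\big).$$
Hoeffding's lemma [7] states that $\log\mathbb E[e^{\gamma T}]\le\gamma\mathbb E[T]+\gamma^2a^2/2$ whenever $|T|\le a$. Therefore
$$e_\gamma\big(G(y,\xi),G(x^i,\xi)\big)\le\tfrac\tau2\big(-\beta_i+(\rho+\gamma)\tau d^2\big)\le0 .$$
Thus $y$ is feasible in round $i$, and
$$\bar f(x^i)-\bar f(x^{i+1})\ge\tau\alpha_i\ge\alpha_k\beta_k/A .$$
Summing over $i=0,\dots,k$ proves (16). The last assertion follows by continuity. □

When $f=-G$ and $\eta=0$, the iteration therefore accumulates on the weakly efficient frontier of the mean–Gini model, whatever the value of $\gamma$. The parameter $\eta$ allows for empirical distributions. Condition (c) holds for them if the true densities are bounded by $\rho$ and the empirical distribution functions are uniformly within $\eta/2$ of the true ones.

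## 4. Sample average approximation

The sample average constraint of [10] is exactly (2) applied to empirical distributions. It is therefore natural to allow only *$N$-point distributions*, which give weight $1/N$ to each of $N$ values, not necessarily distinct. Let $n_\gamma^N$ be the least length of a $\gamma$-chain consisting of such distributions.

Let $G$ and $Y$ have values $g_1\le\dots\le g_N$ and $y_1\le\dots\le y_N$, and put
$$m_i:=\max\Big\{\ell\Big(\frac{i-1}N\Big),\ \ell\Big(\frac iN\Big)\Big\},\qquad i=1,\dots,N .$$
The function $\ell$ is affine between these grid points, with increments $(y_i-g_i)/N$. Writing each maximum as the average plus half the absolute difference gives
$$\frac1N\sum_{i=1}^Nm_i=\frac12\Big(W(Y)-W(G)+\frac{d_1(G,Y)}N\Big). \tag{17}$$

**Theorem 4.1.** *Let $G$ and $Y$ be $N$-point distributions with $N\ge2$ and $G\not\succeq_2Y$. For every $\gamma\in(0,\infty)$, a $\gamma$-chain of $N$-point distributions from $Y$ to $G$ exists if and only if*
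$$W(G)-W(Y)>\frac{d_1(G,Y)}N. \tag{18}$$
*Under (18), let $R_N>0$ solve $\frac1N\sum_ie^{m_i/R_N}=1$. Then $n^N_\gamma\ge\gamma R_N$ and $n^N_\gamma/\gamma\to R_N$.*

*Suppose in addition that consecutive values of $G$, and consecutive values of $Y$, differ by at least $\mu>0$. Then*
$$n^N_\gamma=\lceil\gamma R_N\rceil\qquad\text{whenever}\quad\gamma R_N\ge\max_i|g_i-y_i|/\mu .$$

**Proof.** By Lemma 2.1, $h(y_i)\ge\ell(p)$ for $(i-1)/N<p<i/N$. Hence $h(y_i)\ge m_i$. If $g_{i-1}\le y_i\le g_{i+1}$, with $g_0=-\infty$ and $g_{N+1}=\infty$, then direct calculation gives
$$h(y_i)=\frac1N\sum_{j<i}(y_j-g_j)+\frac{(y_i-g_i)_+}N=m_i. \tag{19}$$

Consider a chain of length $n$, and let $m_i^k$ be the numbers $m_i$ for its $k$th step. Then $\frac1N\sum_ie^{\gamma m_i^k}\le1$. Also $\sum_km_i^k\ge m_i$, because the maximum is subadditive. By convexity,
$$\frac1N\sum_{i=1}^Ne^{\gamma m_i/n}\le1 .$$
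Since $G\not\succeq_2Y$, some $m_i$ is positive. As $e^u>1+u$ for $u\ne0$, it follows that $\sum_im_i<0$. By (17), this is (18). The number $R_N$ is then well defined, and $n\ge\gamma R_N$.

Conversely, assume (18), and suppose first that the gaps are at least $\mu$. Take any integer
$$n\ge\max\Big\{\gamma R_N,\ \max_i|g_i-y_i|/\mu\Big\},$$
and let $Z_k$ have the values $y_i+\frac kn(g_i-y_i)$. Their gaps are at least $\mu$, and each value moves by at most $\mu$ in one step. So (19) applies to every step, and $h_k$ equals $m_i/n$ at the $i$th value of $Z_k$. Since $n\ge\gamma R_N$, every step satisfies (2). This proves existence and the exact formula when there are no ties.

In general, replace $y_i$ by $y_i+\epsilon i$ and $g_i$ by $g_i-\epsilon(N-i)$. This removes all ties, at the cost of one step of exact dominance at each end. Each $m_i$ increases by an amount between $0$ and $\epsilon N$. So for small $\epsilon$, condition (18) and the failure of dominance both persist, and the new value of $R_N$ tends to the old one as $\epsilon\downarrow0$. The preceding paragraph gives a chain for every $\gamma$. Letting $\gamma\to\infty$ and then $\epsilon\downarrow0$ gives $n_\gamma^N/\gamma\to R_N$. □

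Sampling thus adds only the margin $d_1(G,Y)/N$ to the Gini criterion. This margin does not depend on $\gamma$.

## 5. Examples

**Example 1.** Let $N=3$, let $Y$ have the values $(0,3,9)$, and let $G$ have the values $(2,3,6)$. The mean of $G$ is lower by $1/3$, so $G\not\succeq_2Y$. However,
$$W(G)-W(Y)=\frac79>\frac59=\frac{d_1(G,Y)}3 .$$
Here $(m_1,m_2,m_3)=(0,-\frac23,\frac13)$. With $u=e^{1/(3R_3)}$, the equation for $R_3$ becomes $u+u^{-2}=2$. Its root above $1$ is $(1+\sqrt5)/2$, so $R_3\approx0.6927$. For $\gamma=100$, the initial value used in [10], the shortest three-point chain from $Y$ to $G$ has exactly $70$ steps.

**Example 2.** Let $\xi$ be uniform on $[-1,3]$. Take $G(x,\xi)=x\xi$, $f=-G$ and $X=[x^0,1]$ with $0<x^0<1$. Raising $x$ lowers the worst outcome, so under exact dominance the position stays at $x^0$ forever.

On the other hand, $W(x)=x/3$, and Theorem 3.4 applies with $\eta=0$, $\rho=1/(4x^0)$ and $d\le3$. Taking $z=1$ in (16) gives
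$$(1-x^k)^2\le\frac{3A}{k+1}.$$
Hence the iteration (15) converges to the riskiest position $x=1$ for every $\gamma$.

The Lorenz curve of $x\xi$ is $x(2p^2-p)$. Theorem 3.1(ii) therefore gives $x^k-x^0\le k/(\gamma R_0)$, where $R_0$ is the riskiness of $2U^2-U$. Together, the two bounds show that any fixed level in $(x^0,1)$ is first passed after a number of rounds of exact order $\gamma$ as $\gamma\to\infty$.
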